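# The Price of Locality in $\mathcal L_1$ Robust Control: A Sharp Factor of Two for Linear Controllers on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify what locality costs in the $\mathcal L_1$ robust control problem that Matni and Sarma solved with System Level Synthesis (SLS). Their controllers exchange internal signals. We show that a linear controller which only measures states can lose half of the robustness margin, however large its sensing radius. For every $\delta>0$ we construct chains of every length, with fixed subsystems, on which a nearest-neighbor SLS controller is optimal. On these chains every linear controller, time-varying or not, loses a factor $2-\delta$ unless the last subsystem measures the first. Conversely, on every chain a periodic controller with a finite sensing radius loses at most a factor $2+\delta$. Its radius depends on $\delta$ and on bounds for the subsystem dimension, the plant norm and the optimal gain, but not on the length. We also show that confining the closed-loop response of a localizable plant to radius $d$ costs a factor $1+O(1/d)$ on any graph, and that this order is sharp. In linear quadratic control both losses are known to vanish exponentially in the radius.

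## 1 Introduction

A controller for a large network must be local, and it must tolerate errors in its model. Locality is usually imposed in one of two ways. One can limit the *sensing radius*, so that each input is computed from nearby states alone. Or, as in SLS [18], one can limit how far a disturbance spreads in closed loop, and let nearby subcontrollers exchange disturbance estimates. Matni and Sarma [11] derived an exact convex condition for $\mathcal L_1$ robust performance that is compatible with the second kind of constraint. In their experiment the localized and centralized optima agree, which they attribute in part to the deadbeat character of $\mathcal L_1$-optimal responses. They do not bound the loss in general, nor ask whether the exchange of estimates is needed.

For quadratic costs, both kinds of locality are cheap. Optimal gains decay exponentially with distance [3, 15]; see also [19]. Under uniform regularity and graph growth assumptions, Shin et al. [15] show that a finite sensing radius costs an exponentially small amount. Zhou and Matias [20] prove the same for localized responses, given a local deadbeat condition. Known limitations of banded feedback [2, 8, 17] concern $\mathcal H_2$ measures and relative measurements. Constraints on the controller and on the closed loop are compared in [8, 10]. These analyses do not extend to the $\mathcal L_1$ norm, for which optimal linear state feedback can be dynamic [6]. We know of no earlier size-independent bounds on either loss for this norm.

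In this paper we show that exponential near-optimality fails for both kinds of locality, in different ways. Our contributions are:

- A bound $1+O(1/d)$ on the cost of localizing the response of a localizable plant on any graph, and uniformly bounded, fully actuated chains that attain this order (Theorem 3.2 and Proposition 3.3).
- Chains on which removing one measurement, between the two ends, costs every linear controller a factor arbitrarily close to two (Theorem 4.1). Near-optimal linear controllers for these chains do not decay in space.
- A matching construction: on any chain, a periodic controller with a length-independent sensing radius is within a factor $2+\delta$ of the centralized optimum (Theorem 4.2).

Section 2 fixes notation. Section 3 treats localized responses, and Section 4 treats a finite sensing radius. Section 5 converts the gain bounds into robustness margins. Section 6 explains the experiment in [11], and Section 7 lists open problems.

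## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the $\ell_\infty$ norm of a vector or signal and for the induced norms. For a transfer matrix $\boldsymbol\Phi=\sum_t z^{-t}\Phi[t]$, this is the largest row sum $\max_k\sum_{t,l}|\Phi[t]_{kl}|$. We say that $\boldsymbol\Phi$ has *horizon* $h$ if $\Phi[t]=0$ for $t>h$. The all-ones vector is $\mathbf 1$.

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad x_t\in\mathbb R^n. \tag{2.1}$$
Its states and inputs are divided among the $N$ nodes of a connected graph, and superscripts index nodes. A block matrix or operator has *radius* $d$ if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>d$. We assume that $A$ and $B$ have radius 1, and let $a\ge1$ be an upper bound on $\|[A\ \ B]\|$. A *chain* is a plant whose graph is a path. The controlled output is $Q(x_t,u_t)$. We call $Q$ *local* if each of its rows involves a single node; $Q=I$ is an example.

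A *linear controller* $\mathbf K$ is any law $u_t=\sum_{s\le t}K_{t,s}x_s$. It need not be stable, time-invariant or of finite order. Its radius is called its *sensing radius*. We write $\boldsymbol\Phi(\mathbf K)$ for the closed-loop map $\mathbf w\mapsto(\mathbf x,\mathbf u)$.

Let $Z=[zI-A\ \ \ {-B}]$. A *system response* is a solution $\boldsymbol\Phi=(\boldsymbol\Phi_x,\boldsymbol\Phi_u)\in\frac1z\mathcal{RH}_\infty$ of $Z\boldsymbol\Phi=I$. Equivalently,
$$\Phi_x[1]=I,\qquad \Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t]. \tag{2.2}$$
System responses are exactly the closed-loop maps of stabilizing finite-order linear time-invariant (LTI) controllers [18]. Let $\nu_d$ be the infimum of $\|\boldsymbol\Phi\|$ over system responses of radius $d$, and let $\nu_\infty$ be the unconstrained infimum.

Model uncertainty of level $\varepsilon$ adds $\boldsymbol\Delta(\mathbf x,\mathbf u)$ to $\mathbf w$, where $\boldsymbol\Delta$ is any causal linear, possibly time-varying, operator with $\|\boldsymbol\Delta\|\le\varepsilon$. The *margin* of a controller is the supremum of the levels at which every perturbed loop has finite gain from $\mathbf w$ to $(\mathbf x,\mathbf u)$.

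**Theorem 2.1** ([11], based on [9]). *The controller realizing a system response $\boldsymbol\Phi$ is robustly stabilizing at level $\varepsilon$ if and only if $\varepsilon\|\boldsymbol\Phi\|<1$. Its worst-case gain from $\mathbf w$ to the controlled output is then*
$$\frac{\|Q\boldsymbol\Phi\|}{1-\varepsilon\|\boldsymbol\Phi\|}. \tag{2.3}$$

Thus the best centralized LTI margin is $\varepsilon_\infty=1/\nu_\infty$, and the best margin with responses of radius $d$ is $1/\nu_d$.

## 3 Localized System Responses

Earlier approximation results truncate a response and use its decay to bound the residual [12, 20]. We assume no decay, so we taper the response instead. The estimate is a commutator bound of the kind used by Sjöstrand [16].

**Lemma 3.1.** *Let $\boldsymbol\Phi$ be a system response and $h\ge1$ an integer. There is a strictly proper $\tilde{\boldsymbol\Phi}$ with $\tilde\Phi_x[1]=I$ such that $\tilde{\boldsymbol\Phi}$ and $\mathbf R=I-Z\tilde{\boldsymbol\Phi}$ have radius $h$ and horizon $h$, the residual $\mathbf R$ is strictly proper, and*
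$$\|\mathbf R\|\le a\|\boldsymbol\Phi\|/h,\qquad \|Q\tilde{\boldsymbol\Phi}\|\le\|Q\boldsymbol\Phi\|\quad\text{for every local }Q.$$

*Proof.* Set $\tilde\Phi[t]^{ij}=f_t(i,j)\Phi[t]^{ij}$, where
$$f_t(i,j)=\max\Big\{0,\ 1-\frac{\max\{t-1,\operatorname{dist}(i,j)\}}{h}\Big\}.$$
Then $\tilde{\boldsymbol\Phi}$ has radius $h-1$ and horizon $h$, and $\tilde\Phi_x[1]=I$. For local $Q$, each entry of $Q\Phi[t]$ is multiplied by a number in $[0,1]$. By (2.2), $R[0]=0$, and for $t\ge1$,
$$R[t]^{ij}=\sum_k\big(f_t(k,j)-f_{t+1}(i,j)\big)\,[A^{ik}\ \ B^{ik}]\,\Phi[t]^{kj}.$$
Only nodes with $\operatorname{dist}(i,k)\le1$ contribute. For these the scalar factor has modulus at most $1/h$, and it vanishes if $t>h$ or $\operatorname{dist}(i,j)>h$. Summing absolute values along a row bounds $\|\mathbf R\|$. ∎

Call the plant *localizable* with radius $r$ if $Z\boldsymbol\Psi=I$ for some $\boldsymbol\Psi\in\mathcal{RH}_\infty$ of radius $r$. Any localized system response will do. If $B$ is block diagonal and invertible, so will $\boldsymbol\Psi=(0,-B^{-1})$, with $r=0$. As in [20], we use such a solution to repair the residual.

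**Theorem 3.2.** *For a plant on any graph that is localizable with radius $r$, and for every $d>r$,*
$$\nu_d\le\Big(1+\frac{a\|\boldsymbol\Psi\|}{d-r}\Big)\nu_\infty .$$
*More generally, for each system response $\boldsymbol\Phi$ there is a system response $\boldsymbol\Phi'$ of radius $d$ such that, for all local $Q$,*
$$\|Q\boldsymbol\Phi'\|\le\|Q\boldsymbol\Phi\|+\frac{a\|Q\boldsymbol\Psi\|\,\|\boldsymbol\Phi\|}{d-r}.$$

*Proof.* Apply Lemma 3.1 with $h=d-r$ and put $\boldsymbol\Phi'=\tilde{\boldsymbol\Phi}+\boldsymbol\Psi\mathbf R$. This is stable and strictly proper, has radius $d$, and satisfies $Z\boldsymbol\Phi'=I$. The triangle inequality gives the second claim, and $Q=I$ gives the first. ∎

The order $1/d$ cannot be improved uniformly in $N$.

**Proposition 3.3.** *For every $d\ge1$ there is a chain with at most three states per node, $\|[A\ \ B]\|\le8/3$, and $B$ diagonal with $\|B^{-1}\|=3$, such that*
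$$1+\frac1{d+3}\le\frac{\nu_d}{\nu_\infty}\le1+\frac8d .$$

*Proof.* Number the nodes $0,\dots,d+1$. Node $i$ has state $p^i\in\mathbb R^2$ and input $u^i\in\mathbb R^2$. Node 0 also has a scalar state $s$ with input $v$. With $g=(2,-2)^\top$ and $J=\frac12\mathbf 1\mathbf 1^\top$, let
$$\begin{aligned}
s_{t+1}&=v_t+w^s_t,\\
p^0_{t+1}&=gs_t+\tfrac13u^0_t+w^0_t,\\
p^i_{t+1}&=p^{i-1}_t+\tfrac13u^i_t+w^i_t\qquad(1\le i\le d),\\
p^{d+1}_{t+1}&=p^d_t+Jp^{d+1}_t+\tfrac23u^{d+1}_t+w^{d+1}_t .
\end{aligned}$$
The upper bound follows from Theorem 3.2.

For a centralized response take $v=0$, $u^0=0$, $u^i_t=-3w^{i-1}_{t-1}$ for $1\le i\le d$, and $u^{d+1}_t=-\frac32(w^d_{t-1}+Jw^{d+1}_{t-1})$. Since $Jg=0$, this gives $p^i_t=w^i_{t-1}+gw^s_{t-i-2}$ at every node. Hence $\nu_\infty\le3$.

Now let $\boldsymbol\Phi$ be a system response of radius $d$. Let $b_i$ be the coefficient of $u^i$ above. Let $\Sigma$ be the sum of the absolute values of all impulse response entries in the rows of $u^0,\dots,u^{d+1}$, weighted by the $b_i$. Summing by rows gives
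$$\Sigma\le\tfrac23(d+3)\|\boldsymbol\Phi\|.$$

Next we sum by columns. The total $\sum_i\mathbf 1^\top p^i_t$ changes in one step by $\sum_i\mathbf 1^\top(b_iu^i_t+w^i_t)$, and it tends to zero after an impulse. So each of the $2(d+2)$ columns of $w^0,\dots,w^{d+1}$ contributes at least 1. After the impulse $w^s_0=1$, locality forces $p^{d+1}$ and $u^{d+1}$ to vanish, so $p^d$ vanishes too. Therefore
$$0=p^d_{d+2}=g+\tfrac13\sum_{i=0}^du^i_{i+1},$$
and this column contributes at least 4. Thus $\Sigma\ge2(d+4)$, and $\|\boldsymbol\Phi\|\ge3(d+4)/(d+3)$. ∎

## 4 Controllers with a Finite Sensing Radius

The controller that realizes a system response is $\mathbf K=\boldsymbol\Phi_u\boldsymbol\Phi_x^{-1}$. It can be dense even when $\boldsymbol\Phi$ has radius 1. We now determine how much is lost on chains by requiring $\mathbf K$ itself to be local.

### 4.1 A Lower Bound

Fix $m\ge3$, $\lambda\ge64$ and $N\ge2$. Let $J=\frac1m\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. Put $\beta=\|\Pi\|=2-2/m$, the hyperplane projection constant familiar from [4]. Consider the chain with $x^i_t,u^i_t\in\mathbb R^m$ and
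$$x^i_{t+1}=\Pi(\lambda x^i_t+u^i_t)+\tfrac12Ju^{i-1}_t+w^i_t,\qquad i=1,\dots,N,\quad u^0=0. \tag{4.1}$$
Differences between the coordinates of a node are unstable, and the mean of each input leaks into the next node.

**Theorem 4.1.** *For the chain (4.1), the following hold.*

1. *$\nu_1=\nu_\infty=\lambda$.*
2. *The decentralized static law $u^i=-\lambda\Pi x^i$ has closed-loop gain $\beta\lambda$.*
3. *Every linear controller satisfies*
$$\|\boldsymbol\Phi(\mathbf K)\|+\|\mathbf K^{N1}\|\ \ge\ \beta\lambda-12\sqrt\lambda, \tag{4.2}$$
*where $\mathbf K^{N1}$ is the block from $\mathbf x^1$ to $\mathbf u^N$. The bound still holds if $\boldsymbol\Phi(\mathbf K)$ is restricted to disturbances that vanish before any given time $t_0$.*

For large $\lambda$, a linear controller that lacks only the block $\mathbf K^{N1}$ therefore does almost no better than a fully decentralized one. The proof of part 3 studies disturbances that keep the states of nodes $2,\dots,N$ at zero. If (4.2) fails, every such disturbance must grow at each step. A dimension count produces one that does not.

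*Proof.* The response
$$u^i_t=-\lambda w^i_{t-1},\qquad x^i_t=w^i_{t-1}-\tfrac\lambda2Jw^{i-1}_{t-2}, \tag{4.3}$$
with $w^0=0$, satisfies (4.1). It has radius 1 and norm $\max\{\lambda,1+\lambda/2\}=\lambda$.

Conversely, let $\boldsymbol\Phi$ be a system response and put $H=\lambda\boldsymbol\Phi_u^{11}(\lambda)$, so that $\|H\|\le\|\boldsymbol\Phi\|$. Evaluating $Z\boldsymbol\Phi=I$ at $z=\lambda$ and multiplying its $(1,1)$ block by $\Pi$ gives $\Pi H=-\lambda\Pi$. Hence $H_{21}-H_{11}=H_{12}-H_{22}=\lambda$, and one of the first two rows of $H$ has absolute sum at least $\lambda$. This proves part 1.

The law in part 2 gives $x^i_t=w^i_{t-1}$ and $u^i_t=-\lambda\Pi w^i_{t-1}$, which proves that part.

For part 3, all disturbances below vanish before $t_0$. Let $\nu$ be the closed-loop gain on such disturbances, let $\kappa=\|\mathbf K^{N1}\|$, and suppose that
$$\nu+\kappa<\beta\lambda-12\sqrt\lambda. \tag{4.4}$$
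In particular $\nu\le2(\lambda-1)$. For $y\in\mathbb R^m$, let $\bar y$ be its mean and let $\operatorname{osc}(y)=\max_ky_k-\min_ky_k$. This seminorm ignores multiples of $\mathbf 1$. For a given disturbance, put $M_t=\max_{s\le t}\|w_s\|$, with $M_{-1}=0$.

*Step 1: the unstable modes are almost cancelled.* We claim that, for every disturbance,
$$\operatorname{osc}(\lambda x^i_t+u^i_t)\le4M_{t-1}. \tag{4.5}$$
By causality we may assume $w_s=0$ for $s\ge t$. Put $o_s=\operatorname{osc}(x^i_s)$. For $s\ge t$,
$$o_{s+1}=\operatorname{osc}(\lambda x^i_s+u^i_s)\ge\lambda o_s-2\nu M_{t-1},$$
and so $o_{s+1}-4M_{t-1}\ge\lambda(o_s-4M_{t-1})$. The sequence $o_s$ is bounded, so $o_{t+1}\le4M_{t-1}$. This is (4.5).

*Step 2: the immediate reaction has a large negative trace.* Fix $i$ and $t\ge t_0$. Let $V$ be the $m\times m$ block of $\boldsymbol\Phi(\mathbf K)$ from $w^i_t$ to $u^i_{t+1}$, so $\|V\|\le\nu$. Apply (4.5) at time $t+1$ to a unit impulse in coordinate $k$ of $w^i_t$. This gives $V_{jk}\ge\lambda+V_{kk}-4$ for $j\ne k$. With $\tau=-\operatorname{tr}(V)/m$,
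$$\beta\lambda\ge\nu\ge\frac1m\sum_k\Big(-V_{kk}+\sum_{j\ne k}V_{jk}\Big)\ge(m-1)(\lambda-4)-(m-2)\tau .$$
Rearranging, and using $m\ge3$ and $\lambda\ge64$, we obtain
$$2\tau\ge\beta\lambda-\frac{8(m-1)}{m-2}\ge\beta\lambda-2\sqrt\lambda. \tag{4.6}$$

*Step 3: a disturbance visible only at the first node.* Let $T=t_0+mN$ and $\xi=(\xi_{t_0},\dots,\xi_T)\in\mathbb R^{mN+1}$. Prescribe $x^1_{t+1}=\xi_t\mathbf 1$ for $t_0\le t\le T$, and let all other state values up to time $T+1$ be zero. Put $\mathbf u=\mathbf K\mathbf x$ on this interval, and define
$$w_t=x_{t+1}-Ax_t-Bu_t\qquad(t\le T).$$
This disturbance vanishes before $t_0$, depends linearly on $\xi$, and produces the prescribed states in closed loop. By (4.1) and (4.5), for $t_0\le t\le T$,
$$\bar w^1_t=\xi_t,\qquad \bar w^{i+1}_t=-\tfrac12\bar u^i_t\quad(1\le i<N),\qquad \operatorname{osc}(w^i_t)\le4M_{t-1}. \tag{4.7}$$
The condition $w_T=0$ consists of $mN$ homogeneous linear equations. Fix a solution $\xi\ne0$. By (4.7), the resulting disturbance is nonzero.

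*Step 4: this disturbance cannot stop growing.* Call $t$ a *jump* if $M_t>0$ and $M_t\ge\sqrt\lambda\,M_{t-1}$. The first time with $w_t\neq0$ is a jump. Time $T$ is not, since $M_T=M_{T-1}$. We obtain a contradiction by showing that if $t<T$ is a jump, then so is $t+1$.

Write $M=M_t$. Some coordinate of some $w^i_t$ has modulus $M$. After changing the sign of $\xi$ if necessary, it equals $M$. By (4.7), every coordinate $w^i_{t,k}$ at this node lies in $[M-4M/\sqrt\lambda,\ M]$.

Replace the single coordinate $w^i_{t,k}$ by $-M$. The modified disturbance is still bounded by $M$ up to time $t$. By linearity,
$$u^i_{t+1,k}-(M+w^i_{t,k})V_{kk}\le\nu M.$$
Since $|V_{kk}|\le2\lambda$, it follows that $u^i_{t+1,k}\le M(\nu+2V_{kk}+8\sqrt\lambda)$. Averaging over $k$ and using (4.6) and (4.4) gives
$$\bar u^i_{t+1}\le M(\nu-\beta\lambda+10\sqrt\lambda)<-M(\kappa+2\sqrt\lambda). \tag{4.8}$$

Only node 1 has a nonzero state, and by (4.7) that state is bounded by $M$ up to time $t+1$. Hence $\|u^N_{t+1}\|\le\kappa M$, and (4.8) forces $i<N$. Then (4.7) and (4.8) give $\bar w^{i+1}_{t+1}>\sqrt\lambda\,M$, so $t+1$ is a jump. ∎

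**Remark 1.** For large $m$ and $\lambda$, every linear controller with gain at most $1.5\,\nu_\infty$ has $\|\mathbf K^{N1}\|\ge0.4\lambda$, whatever the length of the chain. The LQR gain for (4.1) with identity weights, by contrast, has radius 0. Indeed, that problem splits orthogonally into the range of $\Pi$, where the nodes are decoupled, and the range of $J$, where $A=0$.

**Remark 2.** Either messages or nonlinearity removes the loss. The SLS realization of (4.3) is
$$\hat w^i_t=x^i_t+\tfrac\lambda2J\hat w^{i-1}_{t-1},\qquad u^i_t=-\lambda\hat w^i_t,$$
in which each node sends one scalar per step to its neighbor. The decentralized nonlinear law $u^i=-\lambda(x^i-c^i\mathbf 1)$, with $c^i=\frac12(\max_kx^i_k+\min_kx^i_k)$, also has gain $\lambda$. It gives $\Pi(\lambda x^i+u^i)=0$ and hence $\|u^i_t\|=\frac\lambda2\operatorname{osc}(w^i_{t-1})$. See [13] for the role of static nonlinear feedback in centralized $\mathcal L_1$ control.

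### 4.2 A Matching Controller

We now show that no chain forces a factor larger than two.

**Theorem 4.2.** *Given an integer $m\ge1$, numbers $a,\nu\ge1$ and $0<\delta\le1$, set*
$$\theta=\delta/8,\quad h=\lceil a\nu/\theta\rceil,\quad L=\lceil4h\nu/\theta\rceil,\quad D=h^2+h+L,\quad \ell=4Dmh .$$
*Consider a chain of any length with at most $m$ states per node and $\|[A\ \ B]\|\le a$. Let $\boldsymbol\Phi$ be a system response with $\|\boldsymbol\Phi\|\le\nu$. Then there is a periodic finite-memory linear controller $\mathbf K$ with sensing radius $2^{\ell+1}D$ such that*
$$\|Q\boldsymbol\Phi(\mathbf K)\|\le(2+\delta)\|Q\boldsymbol\Phi\|\quad\text{for every local }Q.$$

Localizability is not assumed. Time variation has long been used to overcome structural constraints in stabilization [1]; here we must also control the gain.

The SLS realization keeps a register of past disturbance estimates, through which information can travel arbitrarily far. We erase this information a little at a time, without changing the state that the register accounts for.

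Take $\tilde{\boldsymbol\Phi}$ and $\mathbf R$ from Lemma 3.1. A register is a vector $\eta=(\eta[1],\dots,\eta[h])\in(\mathbb R^n)^h$, and each node owns at most $mh$ of its coordinates. Define
$$X\eta=\sum_k\tilde\Phi_x[k]\eta[k],\qquad U\eta=\sum_k\tilde\Phi_u[k]\eta[k],\qquad R\eta=\sum_kR[k]\eta[k],$$
$$Ew=(w,0,\dots,0),\qquad S\eta=(0,\eta[1],\dots,\eta[h-1]),\qquad G=(I-EX)S .$$
The matrices $X$, $U$ and $G$ have radius $h$, and
$$XE=I,\quad XG=0,\quad AX+BU=XS+R,\quad\|X\|\le\nu,\quad\|R\|\le\theta. \tag{4.9}$$

The next lemma performs one erasure. Its radius does not depend on the support of the erased vector.

**Lemma 4.3.** *If $Xv=0$, there is a matrix $P$ of radius $L+h$ with $Pv=0$, $XP=X$ and $\|P\|\le2+\theta$.*

*Proof.* Let $\mathcal I$ range over the intervals of $L$ consecutive integers, including those that overhang the ends of the chain. Let $v_{\mathcal I}$ agree with $v$ at the nodes in $\mathcal I$ and vanish elsewhere. If $v_{\mathcal I}\ne0$, pick a coordinate $c$ at which it has largest modulus, and define the functional $f_{\mathcal I}(\eta)=\eta_c/v_c$. Otherwise put $f_{\mathcal I}=0$. Set
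$$F=\frac1L\sum_{\mathcal I}v_{\mathcal I}f_{\mathcal I}.$$
Each node lies in exactly $L$ intervals, and $\|v_{\mathcal I}f_{\mathcal I}\|\le1$. Hence $Fv=v$ and $\|F\|\le1$. Also, $F$ has radius $L$.

At node $i$, the vector $Xv_{\mathcal I}$ vanishes if $\mathcal I$ misses $[i-h,i+h]$. It also vanishes if $\mathcal I$ contains this set, because $Xv=0$. At most $4h$ intervals remain, so $\|XF\|\le4h\nu/L\le\theta$. The matrix $P=I-F+EXF$ has all the stated properties. ∎

*Proof of Theorem 4.2.* Define $\mathbf K$ by $\eta_0=0$ and
$$\eta_t=P_t(G\eta_{t-1}+Ex_t),\qquad u_t=U\eta_t . \tag{4.10}$$
Here $P_t=I$ unless $t$ is a multiple of $h$. At multiples of $h$, the matrix $P_t$ comes from Lemma 4.3 and is chosen in Step 3.

*Step 1: the gain.* By (4.9) and $XP_t=X$, we have $X\eta_t=x_t$. In closed loop, therefore, $x_t=(XS+R)\eta_{t-1}+w_{t-1}$, and (4.10) becomes
$$\eta_t=P_t(S\eta_{t-1}+E\hat w_{t-1}),\qquad \hat w_t=w_t+R\eta_t .$$
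Since $S^h=0$, at a multiple of $h$ the matrix $P_t$ acts on the vector $(\hat w_{t-1},\dots,\hat w_{t-h})$. At all other times the register is only shifted and refilled. So the norms of successive erasures do not multiply, and $Y_t=\max_{s\le t}\|\eta_s\|$ satisfies
$$Y_t\le(2+\theta)(\|\mathbf w\|+\theta Y_t).$$
As $\theta\le1/8$, this gives $Y_t\le(2+8\theta)\|\mathbf w\|=(2+\delta)\|\mathbf w\|$. Finally, $(x_t,u_t)=(X\eta_t,U\eta_t)$, and the map $\eta\mapsto Q(X\eta,U\eta)$ has norm $\|Q\tilde{\boldsymbol\Phi}\|\le\|Q\boldsymbol\Phi\|$. The gain bound follows.

*Step 2: a schedule.* Let $q_*=2^\ell-1$. We partition the register coordinates into sets $\Omega_1,\dots,\Omega_{q_*}$, some possibly empty, so that distinct members of $\Omega_q$ belong to nodes more than $2qD$ apart. This is a variant of a packing coloring of a path [7].

Classify each coordinate by its index within its node and by the number of that node modulo $4D$. There are at most $\ell$ classes, which we label $p=0,\dots,\ell-1$. Split class $p$ into $2^p$ sets according to the node number modulo $4D\cdot2^p$. Call these sets $\Omega_q$, for $2^p\le q<2^{p+1}$. Their members are at least $4D\cdot2^p>2qD$ nodes apart, as required.

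*Step 3: erasing the past.* Put $W_0=I$. For $q=1,\dots,q_*$, let $y_q$ be the indicator vector of $\Omega_q$. The vector $G^hW_{q-1}y_q$ lies in the kernel of $X$, since $XG=0$. Choose $P_{qh}$ by Lemma 4.3 to annihilate it, and set
$$W_q=P_{qh}G^hW_{q-1}.$$
By induction, $W_q$ has radius $qD$. Its columns indexed by $\Omega_q$ therefore have disjoint supports. Their sum is $W_qy_q=0$, so each of them is zero. Zero columns stay zero in later rounds, and hence $W_{q_*}=0$.

Extend $P_t$ with period $T=hq_*$. For $1\le s\le t$,
$$K_{t,s}=U(P_tG)\cdots(P_{s+1}G)P_sE .$$
If $t-s\ge2T$, this product contains the factor $W_{q_*}$ and vanishes. Otherwise it contains at most $2T$ factors equal to $U$ or $G$, and at most $2q_*$ erasures. Its radius is then at most $2q_*D\le2^{\ell+1}D$. ∎

**Remark 3.** The register serves only to define the coefficients $K_{t,s}$. Online, each node applies a periodic finite-memory filter to the states within its sensing radius. No internal signals are exchanged.

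## 5 Robustness Margins under Model Uncertainty

Theorem 2.1 concerns LTI controllers. For general linear controllers we use the following small-gain statement. The argument is standard [5, 14], and we include it in the form we need.

**Lemma 5.1.** *Let $\mathbf K$ be a linear controller and $\boldsymbol\Phi=\boldsymbol\Phi(\mathbf K)$.*

1. *If $\varepsilon\|\boldsymbol\Phi\|<1$, then $\mathbf K$ is robustly stabilizing at level $\varepsilon$, with worst-case gain at most (2.3).*
2. *If, for every $t_0$, the gain of $\boldsymbol\Phi$ on disturbances vanishing before $t_0$ is at least $\mu>0$, then the margin of $\mathbf K$ is at most $1/\mu$.*

*Proof.* Write $\mathbf y=(\mathbf x,\mathbf u)=\boldsymbol\Phi\mathbf p$, where $\mathbf p=\mathbf w+\boldsymbol\Delta\mathbf y$. The loop is well posed because $\boldsymbol\Phi$ is strictly causal. On every finite horizon, $\|\mathbf p\|\le\|\mathbf w\|+\varepsilon\|\boldsymbol\Phi\|\|\mathbf p\|$. This proves part 1.

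For part 2, let $\varepsilon\mu>1$ and build $\mathbf p$ in pieces. Suppose that it is defined before $t_0$, and let $Y=\max_{s\le t_0}\|y_s\|$. For some $t_1>t_0$ there is a signal $\mathbf e$ supported on $[t_0,t_1)$ with $\|\mathbf e\|\le1$ and $\|(\boldsymbol\Phi\mathbf e)_{t_1}\|\ge1/\varepsilon$. Continue $\mathbf p$ by $\pm(1+\varepsilon Y)\mathbf e$. One of the two signs gives $\|y_{t_1}\|\ge Y+1/\varepsilon$.

Repeating this step makes $\mathbf y$ unbounded, while $\|p_t\|\le1+\varepsilon\max_{s\le t}\|y_s\|$ for all $t$. Split $p_t=w_t+r_t$ with $\|w_t\|\le1$ and $\|r_t\|\le\varepsilon\max_{s\le t}\|y_s\|$. Let $\boldsymbol\Delta$ produce $r_t$ by multiplying one entry of $\mathbf y$ that attains this maximum by a fixed vector. Then $\boldsymbol\Delta$ is causal and linear, has norm at most $\varepsilon$, and destabilizes the loop. ∎

**Theorem 5.2.** *Let $0<\delta\le1$.*

1. *For all $m,a,\nu$ there is a radius $d$ with the following property. Every chain with at most $m$ states per node, $\|[A\ \ B]\|\le a$ and $\nu_\infty<\nu$ has a periodic linear controller with sensing radius $d$ and margin at least $\varepsilon_\infty/(2+\delta)$.*
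2. *There are $m$ and $\lambda$ such that, for every $N\ge2$, a response of radius 1 attains the margin $\varepsilon_\infty$ on the chain (4.1), while every linear controller with sensing radius $N-2$ has margin at most $\varepsilon_\infty/(2-\delta)$.*

*Proof.* For part 1, choose a system response of norm at most $\min\{\nu,(1+\delta/10)\nu_\infty\}$. Apply Theorem 4.2 with $\delta/2$ and $Q=I$, and then Lemma 5.1. Note that $(2+\delta/2)(1+\delta/10)\le2+\delta$.

For part 2, choose $m\ge3$ and $\lambda\ge64$ with $2/m+12/\sqrt\lambda\le\delta$. Sensing radius $N-2$ implies $\mathbf K^{N1}=0$. By Theorem 4.1, $\varepsilon_\infty=1/\lambda$, and Lemma 5.1 applies with $\mu=(2-\delta)\lambda$. ∎

There is a corresponding statement for robust performance. Suppose that $\boldsymbol\Phi$ achieves worst-case gain $\gamma$ at level $\varepsilon$, for a local $Q$. Then the controller of Theorem 4.2 achieves $(2+\delta)\gamma$ at level $\varepsilon/(2+\delta)$. The reduction in level cannot be avoided. On the chains of part 2, at any level strictly between $\varepsilon_\infty/(2-\delta)$ and $\varepsilon_\infty$, the program of [11] is feasible with radius 1, yet no linear controller with $\mathbf K^{N1}=0$ is robustly stabilizing.

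## 6 The Benchmark Chain

The absence of a gap in the experiment of [11] has a direct explanation. There $2A$ is tridiagonal and doubly stochastic, $B=I$, $Q=\operatorname{diag}(I,5I)$ and $\varepsilon=0.55$.

Let $\sigma=\|\boldsymbol\Phi_x\|\ge1$. Evaluate $Z\boldsymbol\Phi=I$ at $z=1$, and multiply by $\mathbf 1^\top/N$ on the left and by $\mathbf 1$ on the right. This gives $\sigma/2+\|\boldsymbol\Phi_u\|\ge1$. Every robustly stabilizing response therefore has cost at least
$$\frac{5(1-\sigma/2)}{1-0.55\,\sigma}\ge\frac{50}{9},$$
because the left side increases with $\sigma$.

The static law $u=-Ax$ attains $50/9\approx5.56$, consistent with the value $5.57$ found by bisection in [11]. Both this law and its response have radius 1. On that example, neither kind of locality costs anything.

## 7 Conclusion and Future Work

For localizable plants, the localized responses used in [11] approach the centralized margin at rate $1/d$ on every graph, and no faster in the worst case. Their realization cannot in general be replaced by a linear law that only measures nearby states. On chains, the worst-case price of that replacement tends to exactly two as the sensing radius grows, when time variation is allowed.

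Several questions remain. The radius in Theorem 4.2 is exponential in the problem parameters, and we do not know whether a polynomial radius suffices. The schedule in its proof uses the linear growth of a path, so the upper bound is open for grids and trees. Finally, if the controller must be time-invariant, Theorem 4.1 shows that the worst-case factor is at least two, but we have no matching upper bound.
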